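# Hubs and Slopes: An Elementary Proof That Dimensionality Amplifies Spatial Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In normally distributed data, a point near the mean is on average closer to the other points than a typical point is. The main theorem of Radovanović, Nanopoulos and Ivanović (2010) states that, from some dimensionality on, this advantage grows whenever two dimensions are added. We give a short proof of the theorem that uses only calculus and the Cauchy–Schwarz inequality, with no special functions and no asymptotic approximations. The advantage is written as the length of an interval times an average slope, and the two factors are compared separately. The argument also makes the dimensionality threshold explicit, and a small addition shows that the theorem holds in every dimensionality in which its terms are defined.

**Keywords:** hubness, nearest neighbors, curse of dimensionality, noncentral Chi distribution

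## 1. Introduction

Nearest-neighbor relations in high-dimensional data are often far from symmetric. A few points, called *hubs*, appear in the neighbor lists of very many others. Radovanović et al. (2010) traced this effect to the position of such points near the center of the data. Their main theorem concerns two points in standard normal data whose norms lie fixed numbers of standard deviations below the expected norm. It states that the gap between their expected distances to the data widens as dimensionality increases.

The original proof expresses these expectations through generalized Laguerre functions. It is prepared by seven lemmas, and draws on distance concentration, inequalities for the Gamma function, Kummer's transformation, and two asymptotic expansions of the confluent hypergeometric function. This paper proves the same statement from three short lemmas, each derived directly from the normal density. No outside result beyond textbook calculus and probability is used.

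Section 2 reviews earlier work and identifies the known ingredients of the argument. Section 3 states the theorem and explains the idea of the proof. Section 4 gives the proof, and then discusses low dimensionalities and the limit of the gap. Section 5 concludes.

## 2. Related Work

Newman et al. (1983) and Newman and Rinott (1985) showed that, for broad classes of i.i.d. data, the variance of nearest-neighbor counts diverges when first the dimensionality and then the sample size tend to infinity. The comparison between finite dimensionalities studied here is Theorem 1 of Radovanović et al. (2010), who also introduced the placement of points by standardized offsets. Theirs is the only earlier proof of the theorem that we know of.

Shigeto et al. (2015, Proposition 1) gave a short proof of an analogous statement for *squared* distances, with offsets measured on squared norms. In that setting the expected squared distance to a point is its squared norm plus a constant, and the constant cancels from the gap. This cancellation fails for the distances themselves, so their proposition does not yield the theorem. The informal explanation of Gaussian hubness by Salvy et al. (2026) also concerns squared distances.

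Several ingredients below are known, although we prove all of them. The inequality $\sigma_d<\sigma_{d+2}$ in Lemma 2 is equivalent to a bound on a ratio of Gamma functions that Gurland (1956) obtained from a lower bound on the variance of an estimator. Our use of the Cauchy–Schwarz inequality is a form of his idea. Lemma 3 computes the mean of an isotropic projected normal distribution. Herrera-Esposito and Burge (2025, Section 2.2.3) express this mean through a Kummer function, and our formula amounts to Euler's integral for that function. We obtain it by the standard device of writing a negative power as an integral of exponentials (see, for example, Cressie and Borkent, 1986). Equation 5 is, in the same language, a classical recurrence (Abramowitz and Stegun, 1964, Section 13.4). To our knowledge, the comparison in Lemma 4 and its use to prove the theorem are new.

## 3. The Mechanism Behind the Theorem

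Let $\mathbf Z$ be a standard normal vector in $\mathbb R^d$, and let $\mu_d$ and $\sigma_d$ be the mean and standard deviation of $\|\mathbf Z\|$, which has the Chi distribution with $d$ degrees of freedom. By rotational symmetry, the expected distance from $\mathbf Z$ to any point of norm $\lambda\ge 0$ is

$$m_d(\lambda)=\mathrm E\,\|\mathbf Z+\lambda\mathbf e_1\|,$$

where $\mathbf e_1$ is the first coordinate vector. This is the mean of the noncentral Chi distribution with $d$ degrees of freedom and noncentrality parameter $\lambda$. A point at offset $c$ has norm

$$\lambda_d(c)=\mu_d+c\,\sigma_d .$$

The following is the theorem of Radovanović et al. (2010), with an explicit value in place of their unspecified $d_0$.

**Theorem 1** *Fix $c_1<c_2\le 0$, and let $\Delta_d=m_d(\lambda_d(c_2))-m_d(\lambda_d(c_1))$. For every integer $d>d_0=\max(3,\lfloor c_1^2\rfloor)$,*

$$0<\Delta_d<\Delta_{d+2}.$$

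The gap $\Delta_d$ is the length $(c_2-c_1)\sigma_d$ of the interval $[\lambda_d(c_1),\lambda_d(c_2)]$, multiplied by the average slope of $m_d$ over that interval. We will see that passing from $d$ to $d+2$ lengthens the interval, and moves each of its points outward by a factor of at least

$$\rho=\frac{d+1}{d}.$$

We will also see that moving outward by this factor is enough to keep the slope from decreasing. The product therefore increases.

## 4. Proofs and Discussion

Section 4.1 contains the complete proof of Theorem 1. Section 4.2 adds two supplements, on which the proof does not depend.

### 4.1 Proof of Theorem 1

Section 4.1.1 treats the interval, Sections 4.1.2 and 4.1.3 treat the slope, and Section 4.1.4 combines them.

#### 4.1.1 Moments of the Chi Distribution

**Lemma 2** *For every $d\ge1$,*

$$\mu_{d+2}=\rho\mu_d,\qquad \sigma_d<\sigma_{d+2}<\rho\sigma_d,\qquad \mu_d\ge\sqrt d\,\sigma_d .$$

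**Proof** The density of $R=\|\mathbf Z\|$ is proportional to $r^{d-1}e^{-r^2/2}$, so integration by parts gives $\mathrm E R^{k+2}=(d+k)\,\mathrm E R^k$ for $k\ge0$. Thus

$$\mathrm E R^2=d,\qquad \mathrm E R^3=(d+1)\mu_d,\qquad \mathrm E R^4=d(d+2).$$

Passing from $d$ to $d+2$ multiplies the density by $r^2/d$, so $\mu_{d+2}=\mathrm ER^3/d=\rho\mu_d$.

From $\sigma_d^2=d-\mu_d^2$ and $\sigma_{d+2}^2=d+2-\rho^2\mu_d^2$ we obtain $\rho^2\sigma_d^2-\sigma_{d+2}^2=1/d>0$, and also

$$d^2(\sigma_{d+2}^2-\sigma_d^2)=2d\sigma_d^2-\mu_d^2=\mathrm{Var}(R^2)\,\mathrm{Var}(R)-\mathrm{Cov}(R^2,R)^2. \tag{1}$$

This is positive by the Cauchy–Schwarz inequality, since $R^2$ is not an affine function of $R$.

Finally, Cauchy–Schwarz gives $d^2=(\mathrm ER^2)^2\le \mathrm ER\cdot\mathrm ER^3=(d+1)\mu_d^2$, which rearranges to $d\sigma_d^2\le\mu_d^2$. ■

#### 4.1.2 The Slope of the Expected Distance

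Let $\varphi(s)=\sqrt{2/\pi}\,e^{-s^2/2}$, so that $\int_0^\infty\varphi(s)\,ds=1$.

**Lemma 3** *For $d\ge1$ and $\lambda>0$, the derivative $g_d=m_d'$ exists and is given by*

$$g_d(\lambda)=\int_0^\lambda\Bigl(1-\frac{s^2}{\lambda^2}\Bigr)^{(d-1)/2}\varphi(s)\,ds. \tag{2}$$

*In particular, $g_d$ is positive and increasing.*

**Proof** Let $\mathbf X=\mathbf Z+\lambda\mathbf e_1$. Its norm is 1-Lipschitz in $\lambda$ and almost surely nonzero, so we may differentiate under the expectation. Using $1/r=\int_0^\infty\varphi(tr)\,dt$, we get

$$g_d(\lambda)=\mathrm E\,\frac{X_1}{\|\mathbf X\|}=\int_0^\infty \mathrm E\bigl[X_1\,\varphi(t\|\mathbf X\|)\bigr]\,dt, \tag{3}$$

where Fubini's theorem applies because $|X_1|/\|\mathbf X\|\le1$.

Put $q=1+t^2$. Completing the square gives

$$\mathrm E\bigl[X_1e^{-t^2X_1^2/2}\bigr]=\lambda q^{-3/2}e^{-\lambda^2t^2/(2q)},\qquad \mathrm E\,e^{-t^2X_i^2/2}=q^{-1/2}\quad(i\ge2).$$

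By independence of the coordinates, Equation 3 becomes

$$g_d(\lambda)=\int_0^\infty q^{-(d-1)/2}\,\varphi\bigl(\lambda t/\sqrt q\bigr)\,\lambda q^{-3/2}\,dt .$$

Substituting $s=\lambda t/\sqrt q$, for which $ds=\lambda q^{-3/2}dt$ and $1-s^2/\lambda^2=1/q$, yields Equation 2. ■

#### 4.1.3 Comparison of Slopes

**Lemma 4** *For $d\ge4$ and $0<\lambda\le\mu_d$,*

$$g_{d+2}(\rho\lambda)\ge g_d(\lambda). \tag{4}$$

**Proof** For $t>0$, let

$$K_t(u)=(1-u^2)^{(d-1)/2}\varphi(tu),\qquad w(t)=t^2\int_0^1u^2K_t(u)\,du .$$

Subtracting two instances of Equation 2 gives the first identity below, and differentiating Equation 2 gives the second. In both we substitute $s=tu$. The differentiation produces no boundary term, since the integrand vanishes at $s=t$.

$$g_d(t)-g_{d+2}(t)=\frac{w(t)}{t},\qquad g_{d+2}'(t)=(d+1)\,\frac{w(t)}{t^2}. \tag{5}$$

We claim that $w$ is nondecreasing on $(0,\mu_{d+2}]$. On this interval $t^2\le d+2\le2(d-1)$, so for $0<u<1$,

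$$\frac{\partial}{\partial u}\bigl(u^3K_t(u)\bigr)=\Bigl(3-t^2u^2-\frac{(d-1)u^2}{1-u^2}\Bigr)u^2K_t(u)\le\frac32\,(2-t^2u^2)\,u^2K_t(u). \tag{6}$$

The left side integrates to zero over $[0,1]$. Therefore

$$w'(t)=t\int_0^1(2-t^2u^2)\,u^2K_t(u)\,du\ge0,$$

which proves the claim.

Since $\rho\lambda\le\rho\mu_d=\mu_{d+2}$ and $1-1/\rho=1/(d+1)$, the claim and Equation 5 give

$$g_{d+2}(\rho\lambda)-g_{d+2}(\lambda)\ \ge\ (d+1)\,w(\lambda)\int_\lambda^{\rho\lambda}\frac{dt}{t^2}\ =\ \frac{w(\lambda)}{\lambda}\ =\ g_d(\lambda)-g_{d+2}(\lambda).$$

This is Equation 4. ■

#### 4.1.4 The Main Result

We repeat the statement for convenience.

**Theorem 1** *Fix $c_1<c_2\le 0$, and let $\Delta_d=m_d(\lambda_d(c_2))-m_d(\lambda_d(c_1))$. For every integer $d>d_0=\max(3,\lfloor c_1^2\rfloor)$,*

$$0<\Delta_d<\Delta_{d+2}.$$

**Proof** Let $c_1\le c\le c_2$. Since $-\sqrt d<c\le0$, Lemma 2 gives

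$$0<\lambda_d(c)\le\mu_d,\qquad \lambda_{d+2}(c)=\rho\mu_d+c\,\sigma_{d+2}\ge\rho\,\lambda_d(c).$$

By Lemmas 3 and 4,

$$g_{d+2}(\lambda_{d+2}(c))\ge g_{d+2}(\rho\,\lambda_d(c))\ge g_d(\lambda_d(c))>0 .$$

Integrating over $c$ and using $\sigma_{d+2}>\sigma_d$, we conclude that

$$\Delta_{d+2}=\sigma_{d+2}\int_{c_1}^{c_2}g_{d+2}(\lambda_{d+2}(c))\,dc\ >\ \sigma_d\int_{c_1}^{c_2}g_d(\lambda_d(c))\,dc=\Delta_d>0. \tag{7}$$

■

### 4.2 Discussion

The same formulas show where the growth of the gap begins, and how far it goes.

#### 4.2.1 Low Dimensionalities

Radovanović et al. (2010, footnote 18) reported empirical evidence that the threshold $d_0$ is small. One restriction is inherent in the setting: a point at offset $c_1$ exists only if $\lambda_d(c_1)\ge0$. No other restriction is needed.

**Proposition 5** *Fix $c_1<c_2\le0$. Then $0<\Delta_d<\Delta_{d+2}$ for every $d\ge1$ with $\lambda_d(c_1)\ge0$.*

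**Proof** The condition $d>c_1^2$ served only to make $\lambda_d(c)$ positive. Under the present hypothesis $\lambda_d(c)>0$ for $c>c_1$, which suffices for Equation 7 because $m_d$ is continuous at $0$.

The condition $d\ge4$ was needed only to show that $w'\ge 0$ in Lemma 4. For $d\le3$ we replace Equation 6 by

$$\frac{\partial}{\partial u}\bigl(u^3(1-u^2)K_t(u)\bigr)=\bigl(3-(d+4)u^2-t^2u^2(1-u^2)\bigr)u^2K_t(u)\le\frac32\,(2-t^2u^2)\,u^2K_t(u),$$

which holds when $t^2\le2(d+4)/3$. The left side again integrates to zero, so it remains to check that $\mu_{d+2}^2\le2(d+4)/3$. For $d=1,2$ this follows from $\mu_{d+2}^2\le d+2$. For $d=3$, Lemma 2 and $\mu_1=\sqrt{2/\pi}$ give $\mu_5^2=128/(9\pi)<14/3$. ■

#### 4.2.2 The Limit of the Gap

**Proposition 6** *For fixed $c_1<c_2\le0$, $\ \lim_{d\to\infty}\Delta_d=(c_2-c_1)/2$.*

**Proof** By Lemma 2, $\sigma_d^2\le\mu_d^2/d\le1$, and $\sigma_d^2$ increases along each parity class of $d$. Hence $\mu_d^2/d=1-\sigma_d^2/d\to1$, and along each class $\sigma_d^2$ has a limit $\ell$. Equation 1 gives $d(\sigma_{d+2}^2-\sigma_d^2)\to2\ell-1$. The increments $\sigma_{d+2}^2-\sigma_d^2$ are summable, so $\ell=1/2$ for both classes.

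For fixed $c$ we now have $\lambda_d(c)^2/d\to1$. Dominated convergence in Equation 2 gives

$$g_d(\lambda_d(c))\to\int_0^\infty e^{-s^2/2}\varphi(s)\,ds=\frac1{\sqrt2}.$$

Since $0<g_d\le1$, we may pass to the limit in the integral for $\Delta_d$ in Equation 7. ■

For the offsets $c_1=-2$ and $c_2=0$ used in the example of Radovanović et al. (2010), the gap therefore rises to $1$ along both the even and the odd dimensionalities.

Proposition 6 also shows why exact comparisons are useful here. The original proof replaces several quantities by approximations whose errors tend to zero. The difference $\Delta_{d+2}-\Delta_d$ tends to zero as well, so those replacements require bounds on the rates of the errors, which that proof does not supply. The argument in Section 4.1 has no error terms to bound.

## 5. Conclusion

We proved the main theorem of Radovanović et al. (2010) by comparing, in dimensionalities $d$ and $d+2$, the length of an interval and the slope of the expected distance over it. The proof is elementary, and it extends to every dimensionality in which the two points exist. It relies on the normal density, and on the exact relation $\mu_{d+2}=\rho\mu_d$. Natural questions for future work are whether an equally direct comparison exists between $d$ and $d+1$, and whether one exists for other distributions, such as the uniform distribution on a cube.
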